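# Identifiability of a Network of Unsynchronized FitzHugh–Nagumo Neurons from One Signal for All but Finitely Many External Currents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much of a network of FitzHugh–Nagumo neurons is determined by its own activity under a constant external current. One noise-free signal is recorded: a nonzero linear combination of the membrane potentials with unknown gains, as in an EEG channel. Consider any strongly connected network with diffusive voltage coupling in which no two neurons have the same parameters. We prove that, for all but finitely many values of the current, an arbitrarily short record along *any* non-equilibrium trajectory determines the network. No smaller network reproduces the record. A network of the same size that reproduces it has the same weights, neuron parameters, gains and state, up to renumbering and one reflection. Identical neurons and cross-couplings are also covered, up to renumbering and sign changes, under two explicit conditions on the coefficient matrices. In that case every neuron must influence the signal, no potential may be constant, and no two potentials may coincide. The main tool is that, under the same two conditions and for all but countably many currents, distinct nonconstant potentials and their first derivatives are algebraically independent. When all potentials are measured, this also gives, for all but finitely many currents, a necessary and sufficient condition for persistent excitation of a speed-gradient algorithm that estimates the whole network.

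## 1 Introduction

Networks of FitzHugh–Nagumo (FHN) models (FitzHugh 1961; Nagumo et al. 1962) are used to describe both groups of nerve cells and interacting brain regions (Gerster et al. 2020). Fitting such a model to a recording is difficult for three reasons. An electrode sees an unknown mixture of many potentials. The number of units and their connections are unknown. Finally, the experimenter does not choose the trajectory, which typically lies near an attractor of low dimension. A guarantee for almost all initial states may say nothing about that attractor.

Rybalko and Fradkov (2023, 2025) estimated the parameters of identical, diffusively coupled FHN neurons from measurements of all their potentials. Summing the equations cancels the couplings and leaves a regression with five unknowns. The speed-gradient estimates converge if the coupling is weak and the regressor is persistently exciting (PE). The PE condition was checked numerically, and the authors suggested that the complexity of neural dynamics may supply it. They also proposed EEG signals as the data. This raises two questions. Is the activity of an FHN network always sufficiently rich? And how much of the network does one channel retain?

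Several earlier results concern the first question. Nechaeva and Plotnikov (2026) verify excitation for one neuron with an asymptotically periodic potential. Zhou et al. (2009) identify the topology of an FHN network whose neurons are known. General results on topology identification assume linear independence or PE (Zhao et al. 2010), or create excitation by a control input (Restrepo et al. 2024). Chen et al. (2009) showed that synchronization destroys the required independence, and Lin and Ma (2007) gave failures of adaptive identification on periodic and chaotic orbits. Uniqueness from one experiment has been studied for random inputs (Boullé et al. 2026) and for fully observed chaotic attractors of large dimension (Shumaylov et al. 2025).

In algebraic terms, richness means that the trajectory lies on no proper algebraic variety. Demina (2018) classified the invariant algebraic curves of a single FHN neuron, which is the closest predecessor of Theorem 1 below. Jaoui (2021, 2023) studied algebraic relations between solutions of generic polynomial vector fields. Those results do not apply to a network with prescribed coefficients.

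As for the second question, Haehne et al. (2019) infer the size of a network from many partially observed trajectories. Fefferman (1994) recovered a generic feedforward neural net from its input–output map using complex singularities. Theorem 2 is an analogue of his result for a recurrent dynamical network observed along one trajectory.

In this paper the weights and neuron parameters are fixed and need not be generic. Only a small set of values of one scalar, the external current, is excluded. We first describe the possible algebraic relations along a trajectory for every value of the current. Relations other than synchrony and anti-synchrony can only come from an algebraic slow manifold. A residue computation at a turning point rules such manifolds out for nonexceptional currents. To compare two networks with the same output, we apply the first step to their disjoint union.

## 2 FHN neural network model

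The basic example is a network of $N$ possibly different neurons with voltage coupling:

$$
\begin{aligned}
\dot u_k&=u_k-\tfrac13u_k^3-v_k+I+\sum_{j\ne k}\sigma_{kj}(u_j-u_k),\\
\dot v_k&=\epsilon_k(u_k-a_k-b_kv_k).
\end{aligned}\tag{1}
$$

Here $\epsilon_k,b_k>0$, $\sigma_{kj}\ge0$, and $I$ is the constant external current. We work with the more general real system

$$
\dot u=-\tfrac13u^3+Au+w,\qquad \dot w=Cu+Dw+g,\qquad g=h-ID\mathbf 1,\tag{2}
$$

where $u,w,h\in\mathbb R^N$, $\mathbf 1=(1,\dots,1)^{\mathrm T}$, and powers of vectors are taken componentwise. The substitution $w=I\mathbf 1-v$ turns (1) into (2), with $A_{kj}=\sigma_{kj}$ for $j\neq k$, $C=-\operatorname{diag}(\epsilon_k)$, $D=-\operatorname{diag}(\epsilon_kb_k)$ and $h_k=\epsilon_ka_k$.

The model of Rybalko and Fradkov (2025) has identical neurons, an undirected graph with Laplacian $\mathcal L$, and the four-coefficient coupling of Omelchenko et al. (2013). With $Q=\mathrm{Id}+\sigma B_{uv}\mathcal L$ and $w=I\mathbf 1-Qv$, it takes the form (2) with

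$$
A=\mathrm{Id}-\sigma B_{uu}\mathcal L,\quad C=-Q(\epsilon\,\mathrm{Id}-\sigma B_{vu}\mathcal L),\quad D=-\epsilon b\,\mathrm{Id}-\sigma B_{vv}\mathcal L,\quad h=\epsilon a\mathbf 1.\tag{3}
$$

Two conditions will be used.

**(A1)** All principal minors of $C$ are nonzero.

**(A2)** The eigenvalues $\lambda_j$ of $D$ have negative real parts. In addition, either $D$ is diagonal, or every relation $\sum n_j\lambda_j=0$ with integers $n_j$ has $\sum n_j=0$.

**Remark 1.** Both conditions always hold for (1). For (3), suppose that $B_{uv}\ge0\ge B_{vu}$ and $B_{vv}\ge0$. Then $C$ is negative definite, so (A1) holds. Condition (A2) holds unless $\epsilon b$ is a rational linear combination of the eigenvalues of $\sigma B_{vv}\mathcal L$. The coupling need not be weak.

The measured signal is

$$
y=c_0+c^{\mathrm T}u,\tag{4}
$$

with unknown offset $c_0$ and gains $c$. Draw an edge $j\to k$ if $j\ne k$ and one of $A_{kj},C_{kj},D_{kj}$ is nonzero. The output *sees the network* if from every neuron there is a directed path, possibly of length zero, to a neuron $k$ with $c_k\ne0$.

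A solution is *nondegenerate* if no $u_k$ is constant and no two potentials are the same function of time. Asymptotic synchronization is allowed.

Let $\mathcal X$ be the set of real numbers that are algebraic over the field generated by the entries of $A,C,D,h$. This set is countable.

Eliminating $w$ from (2) gives

$$
\ddot u=(A+D)\dot u-\tfrac13\tfrac{d}{dt}u^3+(C-DA)u+\tfrac13Du^3+g.\tag{5}
$$

## 3 Identification of FHN neural network model

The first result says that rest and exact synchrony account for all polynomial relations along a trajectory.

**Theorem 1.** *Let (A1) and (A2) hold, and let $I\notin\mathcal X$. Take any solution of (2) and any potentials $u_{k_1},\dots,u_{k_n}$ that are nonconstant and pairwise different. Then no nonzero polynomial in the $2n$ functions $u_{k_i},\dot u_{k_i}$ vanishes on a time interval.*

*For polynomials of degree at most $d$, the same holds for all $I$ outside a finite subset of $\mathcal X$ depending only on $A,C,D,h,d$.*

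The proof occupies Appendices A–C.

A *competitor* is a system (2) of any size $\tilde N$, together with a solution and an output (4). Its coefficients $\tilde A,\tilde C,\tilde D,\tilde g$ are subject only to (A1). In particular, its current may be exceptional and its solution may be degenerate. The following is the main result.

**Theorem 2.** *Let (A1) and (A2) hold, and let $I\notin\mathcal X$. Take any nondegenerate solution of (2) and any output that sees the network. Suppose that a competitor has $\tilde y=y$ on some time interval.*

1. *There is an injective map $\pi$ with $\tilde u_{\pi(k)}=\pm u_k$ for all $k$. In particular, $\tilde N\ge N$.*
2. *If $\tilde N=N$, there is a signed permutation matrix $\Pi$ such that $\tilde c_0=c_0$ and*
$$
(\tilde u,\tilde w,\tilde g,\tilde c)=(\Pi u,\Pi w,\Pi g,\Pi c),\qquad(\tilde A,\tilde C,\tilde D)=(\Pi A\Pi^{\mathrm T},\Pi C\Pi^{\mathrm T},\Pi D\Pi^{\mathrm T}).
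$$

*For competitors with $\tilde N\le N$, these conclusions hold for all $I$ outside a finite subset of $\mathcal X$ depending only on $A,C,D,h$.*

For heterogeneous networks (1), the only trajectories that must be excluded are equilibria.

**Corollary 1.** *Let the network (1) be strongly connected, with pairwise different triples $(a_k,b_k,\epsilon_k)$. For all but finitely many $I$, the following holds for every non-equilibrium solution and every output with $c\ne0$.*

1. *The solution is nondegenerate.*
2. *Any network of the form (1), with the same current and at most $N$ neurons, that reproduces $y$ on an interval $(0,T)$ has exactly $N$ neurons. Its weights, parameters, output coefficients and state equal the true ones, up to renumbering and the reflection*
$$
(u_k,\,v_k,\,a_k,\,c_k)\mapsto(-u_k,\;2I-v_k,\;-a_k-2b_kI,\;-c_k)\quad\text{for all }k.
$$
3. *For the given solution and output, and almost every choice of $N^2+5N+2$ times in $(0,T)$, agreement at these times suffices in part 2.*

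Both statements are proved in Appendix D.

**Remark 2.** The vector $c$ may have a single nonzero entry. Thus one neuron of such a network carries a full description of all the others. The bound on the competitor's size is necessary for uniqueness, since unobserved neurons can always be added. By part 1 of Theorem 2, for $I\notin\mathcal X$ even a larger competitor contains every true potential up to sign.

We now turn to estimation when every potential is measured. Let $Y=\Lambda u$, where $\Lambda$ is an unknown positive diagonal matrix. We use the filter of Rybalko and Fradkov (2025), but do not sum over the neurons. With $p=d/dt$ and $W(p)=1/((\tau_1p+1)(\tau_2p+1))$, $\tau_i>0$, put

$$
Y^*=p^2WY,\qquad z=(pWY,\;pWY^3,\;WY,\;WY^3,\;1)\in\mathbb R^{4N+1}.
$$

By (5), $Y^*-\Theta^*z$ decays exponentially, where

$$
\Theta^*=\big(\Lambda(A+D)\Lambda^{-1},\;-\tfrac13\Lambda^{-2},\;\Lambda(C-DA)\Lambda^{-1},\;\tfrac13\Lambda D\Lambda^{-3},\;\Lambda g\big).
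$$

This matrix determines $\Lambda,D,A,C,g$ in turn. The speed-gradient law is

$$
\dot\Theta=-(\Theta z-Y^*)z^{\mathrm T}\Gamma,\qquad\Gamma=\Gamma^{\mathrm T}>0.\tag{6}
$$

Recall that $z$ is PE if $\int_t^{t+T}zz^{\mathrm T}ds\ge\alpha\,\mathrm{Id}$ for some $T,\alpha>0$ and all large $t$. Let $\Delta$ be the set of initial states of degenerate solutions.

**Theorem 3.** *Let (A1) and (A2) hold. Every solution of (2) is bounded for $t\ge0$. For all but finitely many $I$, every solution, with limit set $\omega$, has the following properties.*

1. *The regressor $z$ is PE if and only if $\omega\cap\Delta=\emptyset$. In this case $\Theta(t)\to\Theta^*$ exponentially.*
2. *If $\omega\not\subset\Delta$, then $\Theta(t)\to\Theta^*$.*

See Appendix E for the proof.

**Remark 3.** In the setting of Corollary 1, $\Delta$ is the set of equilibria. Hence (6) recovers the whole network unless the trajectory approaches that set.

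## 4 Examples

**The networks simulated by Rybalko and Fradkov.** Both of their experiments satisfy the sign conditions of Remark 1. In the first, $B_{vv}=\sin0.1$ is transcendental, $\sigma$ and $\epsilon b$ are nonzero rationals, and the eigenvalues of $\mathcal L$ are algebraic. Hence (A2) holds. In the second, $D$ is diagonal and all coefficients are rational. Every transcendental current, such as $\pi/3$, is then outside $\mathcal X$. The theorems do not decide whether their particular value $I=1$ is exceptional.

**Exceptional currents exist.** Take one neuron with $\epsilon=4$, $b=3/4$, $a=0$ and $I=0$. For every $\beta$,

$$
u=\beta e^{-t},\qquad v=2u-\tfrac13u^3
$$

is a solution. It satisfies $\dot u+u=0$, and the signal $y=e^{-t}$ is produced with every nonzero gain. So neither Theorem 1 nor Theorem 2 holds for all currents.

**Nondegeneracy cannot be omitted.** If $N\ge2$ identical neurons in (1) start from the same state, a single neuron reproduces every output.

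## 5 Conclusion

For all but finitely many constant currents, one signal determines a strongly connected, voltage-coupled network of pairwise different FHN neurons, among networks of no greater size and up to the stated symmetries. This holds along every non-equilibrium trajectory, including limit cycles. Under (A1) and (A2), and again outside finitely many currents, approaching rest or synchrony of some neurons is the only way to lose persistent excitation in (6). For FHN networks this is a converse to the obstruction of Chen et al. (2009).

Theorem 2 concerns exact data. It gives neither a noise bound nor an efficient one-channel algorithm, and the inverse problem may be badly conditioned for large $N$. These questions remain open, as does an explicit description of the exceptional currents.

## Appendix A. Auxiliary results

We carry out the usual slow–fast rescalings by means of valuations. Engler and Prestel (2005) is a reference for the valuation theory, and Mumford (1999, §II.8) for reduction of varieties.

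Let $\mathbb K=\bigcup_d\mathbb C((\rho^{-1/d}))$ be the algebraically closed field of Puiseux series. It has a non-archimedean absolute value, called the norm, which is trivial on $\mathbb C$ and has $R:=|\rho|>1$. Vectors carry the maximum norm. A bar denotes a residue or a residue field.

Let $F\supset\mathbb K$ be algebraically closed, of finite transcendence degree $m$. An extension of the norm to $F$ is *Gaussian* if there are elements $t_1,\dots,t_m$ of norm one, called *coordinates*, whose residues are algebraically independent over $\mathbb C$. The norm of a polynomial in $t$ is then the largest norm of its coefficients, and $|F^*|=|\mathbb K^*|$. Every transcendence basis is a system of coordinates for some Gaussian norm.

In any extension of valued fields, the residual transcendence degree is at most the transcendence degree. For a Gaussian norm the two therefore agree at each step of any tower between $\mathbb K$ and $F$. In particular, the restriction to an algebraically closed intermediate field is Gaussian.

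The first lemma collects standard facts.

**Lemma 1.** *In (a) and (b), let $F$ carry a Gaussian norm.*

*(a) Let $L$ be an algebraically closed intermediate field and $f\in F\setminus L$. Then $f=\psi+\eta\chi$, where $\psi\in L$, $\eta\in\mathbb K^*$, $|\chi|=1$ and $\bar\chi\notin\bar L$. Moreover, $|\eta|=\operatorname{dist}(f,L)$.*

*(b) Every $\mathbb K$-derivation $\partial$ of $F$ satisfies*
$$
\|\partial\|:=\sup_{f\neq0}|\partial f|/|f|=\max_i|\partial t_i|.
$$
*If $\|\partial\|\le1$, it induces a derivation of $\bar F$.*

*(c) Let $F$ be the algebraic closure of $\mathbb K(\zeta)$ for a vector $\zeta$, and let $Z$ be the variety over $\mathbb K$ with generic point $\zeta$. The norm attains a minimum on $Z(\mathbb K)$. The residues of the points of norm at most one form an algebraic set $\bar Z$, which is empty or of pure dimension $m$. For each component of $\bar Z$, there is a Gaussian norm on $F$ for which $|\zeta|\le1$, $\bar\zeta$ is a generic point of that component, and the coordinates are among the $\zeta_i$.*

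*(d) In (c), let a complex linear form $\ell$ vanish at $\xi^0\in\bar Z$ but not identically on any component. Then $\xi^0$ is the residue of a point of $Z(\mathbb K)$ at which $\ell=0$.*

*Proof.* (a) Some element of $L(f)$ has residue transcendental over $\bar L$. Factor its numerator and denominator into linear factors, and scale each factor to norm one. One of them has transcendental residue; call it $\chi$. The distance formula follows from $|\chi-l|\ge1$ for $l\in L$.

(b) It suffices to prove $\|\partial/\partial t_i\|\le1$. This holds on $\mathbb K(t)$, hence on its completion. A finite extension of the completion has the same value group and residue characteristic zero, so it is unramified by Ostrowski's theorem. It therefore has an orthonormal basis $1,\theta,\dots,\theta^{n-1}$, where the minimal polynomial $P$ of $\theta$ has coefficients of norm at most one and $|P'(\theta)|=1$. Differentiating $P(\theta)=0$ gives $|\partial\theta/\partial t_i|\le1$, which proves the bound.

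(c), (d) The real Puiseux series form a real closed field. By Tarski's principle, $Z(\mathbb K)$ has a point of least Euclidean length, and this point also has least norm.

The variety $Z$ is defined over some $\mathbb C((s))$, $s=\rho^{-1/d}$. Its closure in affine space over $\mathbb C[[s]]$ is integral, flat and of finite type. The special fibre of such a scheme is empty or of pure dimension $m$, and its closed points lift to points over finite extensions of $\mathbb C[[s]]$. So this fibre is $\bar Z$. A valuation ring dominating the local ring at the generic point of a component gives the required norm.

By Krull's principal ideal theorem, a component of $\{\ell=0\}$ through $\xi^0$ has codimension one. If it lay in the special fibre, it would be a component of that fibre, which is excluded. So it is flat, and $\xi^0$ lifts within it. ∎

The next lemma concerns the fast limit of (2). Parts (a) and (b) are in the spirit of Rosenlicht (1974) and Hrushovski and Itai (2003). We give a direct proof.

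**Lemma 2.** *Let $\Lambda_0$ be an algebraically closed field of constants in a differential field of characteristic zero with derivation $\delta_0$. Suppose that*
$$
\delta_0x_k=\gamma_k-\tfrac13x_k^3,\qquad\gamma_k\in\Lambda_0,\quad k=1,\dots,n.
$$
*Put $i$ and $j$ in the same class if $\gamma_i$ is a nonzero algebraic number times $\gamma_j$.*

*(a) If $\sum\lambda_kx_k\in\Lambda_0$ with $\lambda_k\in\Lambda_0$, then the sum of $\lambda_k\delta_0x_k$ over each class is zero.*

*(b) If the $\gamma_k$ are algebraically independent over $\mathbb Q$ and all $\delta_0x_k\ne0$, then the $x_k$ are algebraically independent over $\Lambda_0$.*

*(c) In case (b), let $\mu\in\Lambda_0$ be transcendental over $\mathbb Q(\gamma)$. Let $\chi$ be algebraic over $\Lambda_0(x)$ and satisfy*
$$
\delta_0\chi+\mu\chi=\beta+\sum\alpha_jx_j,\qquad\alpha_j,\beta\in\Lambda_0.
$$
*Then $\chi\in\Lambda_0$.*

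*Proof.* For (a) and (b), take the field generated by $x$, $\gamma$ and the coefficients of the relation in question, and choose an embedding $\iota$ of it into $\mathbb C$. The map $f\mapsto\sum_l\iota(\delta_0^lf)t^l/l!$ is an embedding of differential fields. We may thus assume that the $x_k$ are holomorphic solutions with complex $\gamma_k$.

Suppose that $\gamma_k\ne0$ and $x_k$ is nonconstant. We claim that $x_k$ tends to an attracting equilibrium along the ray $\arg t=\vartheta$, for all but countably many $\vartheta$. After division by $1+|x|^2$, the field $e^{i\vartheta}(\gamma_k-x^3/3)$ extends smoothly to the Riemann sphere, with a saddle at infinity. Exclude the finitely many directions for which a finite equilibrium is a centre. A closed orbit, a loop through infinity, or an orbit from $x_k(0)$ to infinity would give

$$
\int\frac{dx}{\gamma_k-x^3/3}\in e^{i\vartheta}\mathbb R_{>0}
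$$

along a path in one of countably many homotopy classes. Exclude these directions too. The claim follows from the Poincaré–Bendixson theorem.

Choose one ray that works for all $k$. Linearizing at the limit $r_k$, where $r_k^3=3\gamma_k$, gives far along the ray

$$
x_k=\phi_k(e^{-r_k^2t}),
$$

with $\phi_k$ holomorphic near zero and $\phi_k'(0)\ne0$. If $\gamma_k=0$, then $x_k$ is a convergent series in $t^{-1/2}$. Expansions in such powers and decaying exponentials are unique. Indeed, only finitely many exponentials decay more slowly than a given rate, and a nontrivial finite sum of pure oscillations does not tend to zero.

The exponents $lr_k^2$, $l\ge1$, coming from different classes are different. This proves (a). In case (b), the $r_k^2$ are linearly independent over $\mathbb Q$. A relation $P(x)=0$ then forces $P(\phi_1(s_1),\dots,\phi_n(s_n))\equiv0$, so $P=0$.

(c) First, the equation $\delta_0f=-\mu f$ has no nonzero algebraic solution. Otherwise the product of its $d$ conjugates would be a nonzero rational function $\nu$ with $\delta_0\nu=-d\mu\nu$. Choose roots $r_j^3=3\gamma_j$ and expand $\nu$ as an iterated Laurent series in the $x_j-r_j$. Its lexicographically lowest monomial gives $d\mu=\sum n_jr_j^2$ with integers $n_j$. This contradicts the assumption on $\mu$.

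Hence $\chi$ equals its conjugates and is rational. The derivations $\delta_j=(\gamma_j-x_j^3/3)\,\partial/\partial x_j$ commute and have sum $\delta_0$. The function $\chi_j=\delta_j\chi$ satisfies

$$
(\delta_0+\mu)\chi_j=\alpha_j(\gamma_j-\tfrac13x_j^3).
$$

For $i\ne j$, the function $\delta_i\chi_j$ solves the homogeneous equation and so vanishes. Thus $f=\chi_j-\alpha_jx_j$ lies in $\Lambda_0(x_j)$, and

$$
(\gamma_j-\tfrac13x_j^3)f'+\mu f=-\mu\alpha_jx_j.
$$

A finite pole of order $l$ must lie at a root $r$ of $r^3=3\gamma_j$ and requires $lr^2+\mu=0$, which is impossible. A nonconstant polynomial $f$ gives a left side of degree at least three. So $f$ is constant, and then $\alpha_j=f=0$. All $\delta_j\chi$ vanish, whence $\chi\in\Lambda_0$. ∎

The last lemma concerns the equation at a turning point.

**Lemma 3.** *Over an algebraically closed field of characteristic zero, the equation $\kappa\,dx/ds=s-x^3/3$ with constant $\kappa\ne0$ has no algebraic solution $x(s)$.*

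*Proof.* Consider the form $s^2x\,ds$ on the smooth projective curve of such a solution. At a pole of $x$ over a finite point $s_0$, the equation forces growth of order $(s-s_0)^{-1/2}$. So the form has no residue over any finite point.

At every place over $s=\infty$, the only possible leading term is $x_0=(3s)^{1/3}$. Iterating $x=(3s-3\kappa x')^{1/3}$ gives

$$
x=x_0-\kappa x_0^{-4}-5\kappa^2x_0^{-9}+o(s^{-3}).
$$

The coefficient of $s^{-3}$ is $-5\kappa^2/27$ for every choice of the cube root. The residue at a place of ramification index $e$ is therefore $5e\kappa^2/27$. These residues cannot sum to zero, which contradicts the residue theorem. ∎

## Appendix B. Algebraic relations for arbitrary parameter values

In this appendix $A,C,D,g$ are arbitrary, subject only to (A1). Fix a solution of (2), viewed as a vector of holomorphic germs at $t=0$, and write $\delta=d/dt$.

Let $S$ be the set of $k$ for which $u_k$ is algebraic over $\mathbb C(w)$, and let $J$ be its complement. A subscript such as $S$ on a vector means that the other components are replaced by zero.

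Divide $J$ into *blocks* by the relation $u_i=\pm u_j$, and let $B$ contain one index from each block. Then

$$
u=u_S+\sum_{j\in B}u_je^j,
$$

where $e^j$ has entries $\pm1$ on the block of $j$ and zeros elsewhere. Let $E$ be the span of the $e^j$, and put $\zeta=w\bmod E$.

**Proposition 1.**

1. *$E$ is invariant under $A,C,D$, and $\zeta\equiv w_S-(Au_S)_J\pmod E$.*
2. *$u_S$ is algebraic over $\mathbb C(\zeta)$.*
3. *The functions $u_j,w_j$, $j\in B$, are algebraically independent over $\mathbb C(\zeta)$.*

*Proof.* We may assume $J\ne\emptyset$. Extend the constants by passing to the fraction field of $\mathbb C(u,w)\otimes_{\mathbb C}\mathbb K$, with $\delta\mathbb K=0$. Since $\mathbb C$ is algebraically closed, this tensor product is a domain, and algebraic dependence and independence are preserved.

Let $L\subset F$ be the algebraic closures of $\mathbb K(w)$ and $\mathbb K(u,w)$. Until Step 4, $B$ denotes any *basis*, that is, a subset of $J$ whose potentials form a transcendence basis of $F/L$. Every $k\in J$ belongs to some basis.

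*Step 1: the fast limit.* Apply Lemma 1(c) to $w/\rho^3$. Its variety contains the point $w(0)/\rho^3$, so the reduction is nonempty. We obtain a Gaussian norm on $L$ with $|w|\le R^3$ and coordinates $t_i$ among the $w_k/\rho^3$. Fix this norm and put $\gamma_k=\overline{w_k/\rho^3}$.

Given a basis $B$, extend the norm to $F$ with additional coordinates $u_j/\rho$, $j\in B$. Put $M=|u|\ge R$. By (2),

$$
|\delta t_i|\le\max(1,M/R^3),\qquad|\delta u_j/\rho|\le\max(R^2,M/R)\quad(j\in B).
$$

Thus $\|\delta\|\le\max(R^2,M/R)$. If $M>R$, a largest potential would have $|\delta u_k|=M^3>M\|\delta\|$, which is impossible. Hence $M=R$.

It follows that $\rho^{-2}\delta$ induces a derivation $\delta_0$ of $\bar F$. It vanishes on $\bar L$, because $|\delta t_i|\le1$. The residues $x_k=\overline{u_k/\rho}$ satisfy

$$
\delta_0x_k=\gamma_k-\tfrac13x_k^3.
$$

The $x_j$, $j\in B$, form a transcendence basis of $\bar F/\bar L$. In particular, $\delta_0x_j\ne0$ for $j\in B$.

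*Step 2: linear relations.* Put

$$
\mathcal N=\{\lambda\in L^J:\lambda^{\mathrm T}u\in L\},\qquad V=\mathcal N^\perp\subset L^J,\qquad n=\dim V.
$$

Taking residues of vectors of norm at most one preserves the dimension of a subspace, by Gaussian elimination with largest pivots. Therefore $\bar V=\bar{\mathcal N}^\perp$. Let $J_1,\dots,J_q$ be the classes of $J$ in the sense of Lemma 2.

If $P(w)=0$ for a polynomial $P$ over $\mathbb K$, then $\nabla P(w)^{\mathrm T}(Cu+Dw+g)=0$. Hence $\nabla P(w)^{\mathrm T}Ce=0$ for every $e\in V$. So there is a derivation $\partial_e$ of $L$ with $\partial_ew=Ce$. For $|e|\le1$, the derivation $\rho^3\partial_e$ has norm at most one, and its residue sends $\gamma$ to $C\bar e$. The principal submatrix of $C$ on $J$ is invertible by (A1). Consequently

$$
n\le\operatorname{trdeg}_{\mathbb C}\mathbb C(\gamma_J)\le q.\tag{7}
$$

Conversely, let $k\in J_a$, and carry out Step 1 with a basis containing $k$. Every $\bar\lambda\in\bar{\mathcal N}$ has $\bar\lambda^{\mathrm T}x\in\bar L$. By Lemma 2(a), $\bar{\mathcal N}$ annihilates $(\delta_0x)_{J_a}$, whose $k$th entry is nonzero. These linear equations have coefficients in $\bar L$. So $\bar V$ contains a vector supported on $J_a$ with nonzero $k$th entry.

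It follows that $n\ge q$, and equality holds throughout (7). Thus $\bar V$ is a direct sum of $q$ lines, with supports exactly $J_1,\dots,J_q$. For any representatives $j_a\in J_a$, the elements $\gamma_{j_a}$ are algebraically independent. The projection of $\bar V$ onto these $q$ coordinates is bijective, so the projection of $V$ is an isometry. Therefore

$$
u_k=\phi_k+\sum_{a=1}^qe_{ka}u_{j_a}\qquad(k\in J),\tag{8}
$$

with coefficients in $L$ satisfying $|\phi_k|\le R$, $|e_{ka}|\le1$, and $|e_{ka}|=1$ exactly when $k\in J_a$.

*Step 3: the representatives form a basis.* Fix a basis $B$ and its norm. Dividing (8) by $\rho$ and taking residues shows that $B$ meets each class at most once. Choose the representatives to include $B$, and let $B'$ be the remaining ones. Suppose that $B'\ne\emptyset$.

For $k\in B'$, the element $x_k$ is algebraic over $\bar L(x_B)$. Lemma 2(b) gives $\delta_0x_k=0$, so $x_k^3=3\gamma_k$ and $x_k\in\bar L$. Thus $\operatorname{dist}(u_k,L)<R$. Choose $k\in B'$ with the largest such distance, and write $u_k=\psi+\eta\chi$ as in Lemma 1(a). Then $|\psi|\le R$ and $|\eta|<R$.

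By (8) and the choice of $k$, every potential differs by at most $|\eta|$ from an affine function of $u_B$ over $L$. Also,

$$
\delta\psi=\sum_i\frac{\partial\psi}{\partial t_i}\,\delta t_i
$$

is affine in $u$ over $L$, with linear coefficients of norm at most $R^{-2}$. The equation for $u_k$ therefore becomes

$$
\eta\,\delta\chi+\eta\psi^2\chi+\eta^2\psi\chi^2+\tfrac13\eta^3\chi^3=\ell(u_B)+r,\qquad|r|\le|\eta|,
$$

where $\ell$ is affine over $L$.

Divide by $\eta\rho^2$. The left side then has norm at most one, so $\ell(u_B)/(\eta\rho^2)$ does too. As the norm is Gaussian, the residue of this last expression is affine in $x_B$ over $\bar L$. Hence $\delta_0\bar\chi+x_k^2\bar\chi$ is affine in $x_B$. Lemma 2(c), with $\mu=x_k^2$, gives $\bar\chi\in\bar L$. This is a contradiction, so $B'=\emptyset$.

*Step 4: the blocks.* The $u_{j_a}$ are now algebraically independent over $L$. Substitute (8) into the equation for $u_k$. Since $\delta$ maps $L$ to affine functions of these variables, the terms of degree three give

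$$
\sum_ae_{ka}u_{j_a}^3=\Big(\sum_ae_{ka}u_{j_a}\Big)^3.
$$

So exactly one $e_{ka}$ is nonzero, and it equals $\pm1$. The terms of degree two then give $\phi_k=0$. Thus $B$ is a set of block representatives, and $u_B$ is algebraically independent over $L$.

*Step 5: invariance.* On $L$ we can write $\delta=\delta'+\sum_{j\in B}u_j\partial_j$, where $\delta'$ and $\partial_j$ are derivations of $L$. Comparing coefficients in (2) gives

$$
\begin{aligned}
\delta'u_S&=(-\tfrac13u_S^3+Au_S+w)_S,&\qquad\delta'w&=Cu_S+Dw+g,\\
\partial_ju_S&=(Ae^j)_S,&\partial_jw&=Ce^j.
\end{aligned}
$$

Consider any derivation $\partial$ of $L$ for which $\alpha=\partial u_S$ and $\beta=\partial w$ are complex constant vectors. The bracket $[\partial,[\partial,[\partial,\delta']]]$ sends $w$ to zero, so it vanishes on $L$. It sends $u_S$ to $-2\alpha^3$. Hence $\alpha=0$.

The bracket $[\partial,\delta']$ now sends $(u_S,w)$ to $(\beta_S,D\beta)$. It is a derivation of the same kind, so $\beta_S=0$. Thus the space $\mathcal T$ of all such vectors $\beta$ is supported on $J$, is invariant under $D$, and contains $CE$. We also have $(Ae^j)_S=0$.

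The vector $(Au+w)_J=\delta u_J+u_J^3/3$ lies in $E\otimes F$. Comparing coefficients of $u_B$ gives

$$
(Ae^j)_J\in E,\qquad(Au_S+w)_J\in E\otimes L.
$$

Applying $\partial$ to the second inclusion gives $\mathcal T\subset E$. Since $C$ is invertible, $CE=\mathcal T=E$. This proves part 1.

Finally, a derivation of $L$ over $\mathbb K(\zeta)$ sends $w$ into $E\otimes L$. These derivations are therefore exactly the $L$-linear combinations of those just considered. They form a space of dimension $|B|$ and annihilate $u_S$. So $u_S$ is algebraic over $\mathbb K(\zeta)$, and $\mathbb K(w)=\mathbb K(\zeta,w_B)$ has transcendence degree $|B|$ over $\mathbb K(\zeta)$. Together with Step 4, this proves parts 2 and 3. ∎

Now extend the constants along any embedding $\mathbb C\to\mathbb K$ that fixes the entries of $A,C,D$. Let $G$ be the algebraic closure of $\mathbb K(\zeta)$. By Proposition 1, $G$ is a differential field containing $u_S$ and $w_S$, and

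$$
\delta\zeta\equiv Cu_S+D\zeta+g\pmod E,\qquad\delta u_k=-\tfrac13u_k^3+(Au_S)_k+w_k\quad(k\in S).\tag{9}
$$

For $k\in S$, the $k$th coordinate is well defined modulo $E$, and $\zeta_k=w_k$. Norms on the quotient refer to any fixed complex basis.

**Lemma 4.** *Let a Gaussian norm on $G$ have coordinates $\ell_i(\zeta-\zeta^0)/\eta$, where the $\ell_i$ are complex linear forms and $\zeta^0,\eta$ are defined over $\mathbb K$. If $|\zeta|,|g|\le H$ and $1<H\le|\eta|^3$, then*
$$
|u_S|\le H^{1/3},\qquad\|\delta\|\le H/|\eta|.
$$

*Proof.* Put $M=|u_S|$. By (9), $\|\delta\|\le\max(H,M)/|\eta|$. If $M>H^{1/3}$, a largest potential gives

$$
M^3=|\delta u_k|\le M\max(H^{2/3},M)<M^3,
$$

a contradiction. Both bounds follow. ∎

## Appendix C. Proof of Theorem 1

Since $I\notin\mathcal X$, there is an embedding $\mathbb C\to\mathbb K$ that fixes the entries of $A,C,D,h$ and sends $I$ to $\rho$. To construct it, include $I$ in a transcendence basis over the field of these entries, fix the other basis elements, and extend to the algebraic closure. Extend the constants along this embedding, so that $g=h-\rho D\mathbf 1$.

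Let $Z$ be the variety with generic point $\zeta$. We show that it is a point.

*Step 1: the slow limit.* Choose $\eta\in\mathbb K$ whose norm is the larger of $R$ and the least norm of a point of $Z(\mathbb K)$. If $|\eta|=R$, take $\eta=\rho$. Let $\bar Z$ be the reduction of $Z/\eta$, which is nonempty.

For any component of $\bar Z$, take the norm given by Lemma 1(c). Lemma 4 with $H=|\eta|$ gives $\|\delta\|\le1$ and $|u_S|<|\eta|$. By (9), the generic point $\xi=\overline{\zeta/\eta}$ of the component satisfies

$$
\dot\xi=D\big(\xi-\overline{\rho/\eta}\;\mathbf 1\big)\tag{10}
$$

for the induced derivation. So the ideal of each component is invariant under this vector field, and the component is invariant under its flow in complex time.

If $|\eta|>R$, then (A2) implies $0\in\bar Z$. Thus $Z$ has a point of norm less than $|\eta|$, contrary to the choice of $\eta$. Hence $\eta=\rho$, and every component of $\bar Z$ contains the attracting equilibrium $\mathbf 1\bmod E$.

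Part 1 of Proposition 1 and the bound $|u_S|<R$ give $\bar Z\subset(\mathbb C^S+E)/E$. In particular,

$$
\mathbf 1_J\in E.\tag{11}
$$

So all signs within a block are positive.

*Step 2: a turning point.* Suppose that $\dim Z>0$, and fix a component $Z_1$ of $\bar Z$. Some coordinate $\xi_k$ with $k\in S$ is nonconstant on $Z_1$. We claim that $Z_1$ has a point $\xi^0$ with

$$
\xi^0_k=0,\qquad\kappa:=\big(D(\xi^0-\mathbf 1)\big)_k\ne0.
$$

If $D$ is diagonal, start from a point with $\xi_k\ne1$. Along the flow (10), this coordinate equals $1+(\xi_k-1)e^{D_{kk}t}$, which vanishes at some complex time. There $\kappa=-D_{kk}\ne0$.

In the other case of (A2), the Zariski closure of the group $\{e^{tD}\}$ contains all nonzero scalar matrices. Indeed, it contains the closure of the semisimple parts, which is the torus defined by $\prod s_j^{n_j}=1$ for the integer relations $\sum n_j\lambda_j=0$. Hence $Z_1$ is a cone with vertex $\mathbf 1$. The function $\xi_k-1$ is not identically zero on $Z_1$. Neither is its derivative $(D(\xi-\mathbf 1))_k$, because the flow converges to $\mathbf 1$. By irreducibility, both are nonzero at some point. Rescaling this point about the vertex gives $\xi^0$.

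*Step 3: rescaling at the turning point.* The coordinate $\xi_k$ vanishes identically on no component of $\bar Z$, since each contains $\mathbf 1$. By Lemma 1(d), there is $\zeta^0\in Z(\mathbb K)$ with $\overline{\zeta^0/\rho}=\xi^0$ and $\zeta^0_k=0$.

The variety of $(\zeta-\zeta^0)/\rho^{3/5}$ contains the origin. Apply Lemma 1(c) to it to obtain a new norm on $G$. Lemma 4, with $H=R$ and $\eta=\rho^{3/5}$, gives

$$
|u_S|\le R^{1/3},\qquad\|\delta\|\le R^{2/5}.
$$

Moreover, $|w_k|\le R^{3/5}$. By (9),

$$
|u_k|^3\le\max\big(R^{2/5}|u_k|,\,R^{1/3},\,R^{3/5}\big),
$$

so $|u_k|\le R^{1/5}$.

Let $\delta_0$ be induced by $\rho^{-2/5}\delta$, and put

$$
s=\overline{(\zeta-\zeta^0)/\rho^{3/5}},\qquad x=\overline{u_k/\rho^{1/5}}.
$$

Taking residues in (9) gives

$$
\delta_0s=D(\xi^0-\mathbf 1),\qquad\delta_0s_k=\kappa,\qquad\delta_0x=s_k-\tfrac13x^3.
$$

Let $\Lambda_0$ be the algebraically closed field of constants of $\delta_0$ in $\bar G$. It contains the components of $s-\kappa^{-1}s_kD(\xi^0-\mathbf 1)$, but not $s_k$. Since $\bar G$ is algebraic over $\mathbb C(s)$, the element $x$ is algebraic over $\Lambda_0(s_k)$. This contradicts Lemma 3.

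Thus $\zeta$ is constant. By Proposition 1, $u_S$ is constant and $(u_B,w_B)$ is algebraically independent over $\mathbb C$. By (11), the blocks are exactly the groups of equal nonconstant potentials. For $j\in B$, the difference $\dot u_j-w_j$ is a polynomial in $u_B$. This proves the first assertion.

*Step 4: finitely many exceptions.* A polynomial vanishes along a solution exactly when all its Lie derivatives vanish at the initial state. By Hilbert's basis theorem, for bounded degree this is an algebraic condition on the initial state and the coefficients of the system and the polynomial. In particular, constancy and equality of potentials are algebraic conditions.

By the Tarski–Seidenberg theorem, the currents admitting a counterexample of degree at most $d$ form a semialgebraic subset of $\mathbb R$. This subset lies in the countable set $\mathcal X$, so it is finite. ∎

## Appendix D. Proofs of Theorem 2 and Corollary 1

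*Proof of Theorem 2.* By Theorem 1 and (2), the $2N$ components of $(u,w)$ are algebraically independent. Call the neurons of this network *true*.

The disjoint union of the true network and the competitor has the form (2) and satisfies (A1). Apply Proposition 1 to this union; from now on $S,J,E,\zeta,G$ refer to it. Each block contains at most one true neuron.

*Step 1: every true neuron belongs to $J$.* Suppose that the set $S_1$ of true neurons in $S$ is nonempty. Apply the invariance of $E$ to the block of a true neuron $j\in J$. This gives $A_{kj}=C_{kj}=D_{kj}=0$ for all $k\in S_1$. So $S_1$ is an autonomous subnetwork.

Extend the constants along the standard inclusion $\mathbb C\subset\mathbb K$, and fix $k\in S_1$. We construct a Gaussian norm on $G$ with

$$
\|\delta\|\le1,\qquad|w_k|>1.\tag{12}
$$

By projective Noether normalization, there are complex linear forms $\ell=(\ell_1,\dots,\ell_m)$ in $\zeta$ that form a transcendence basis, such that every component $f$ of $\zeta$ satisfies an equation

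$$
f^n+\sum_{i=1}^nP_i(\ell)f^{n-i}=0,\qquad\deg P_i\le i,
$$

with complex coefficients. Every Gaussian norm with coordinates $\ell_i/\rho$ therefore has $|\zeta|\le R$. By Lemma 4, it has $\|\delta\|\le1$.

The minimal polynomial of $w_k$ over $\mathbb K(\ell)$ equals its minimal polynomial over $\mathbb C(\ell)$, and has coefficients in $\mathbb C[\ell]$. Since $w_k$ is nonconstant, some coefficient is nonconstant and so has norm greater than one. Hence some root has norm greater than one. Composing the norm with an automorphism of $G$ over $\mathbb K(\ell)$ gives (12).

Restrict this norm to the algebraic closure $G_1$ of $\mathbb K(u_{S_1},w_{S_1})$. This is a differential subfield, and the restricted norm is Gaussian. We have $M:=|u_{S_1}|>1$, since otherwise the equation for $u_k$ would give $|w_k|\le1$. Choose $i\in S_1$ with $|u_i|=M$.

The generators $u_{S_1},w_{S_1}$ are algebraically independent, so $\partial_0=\partial/\partial u_i$ is a derivation of $G_1$. Put $\partial_{n+1}=[\delta,\partial_n]$. By (12) and Lemma 1(b),

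$$
\|\partial_n\|\le\|\partial_0\|<\infty\qquad\text{for all }n.\tag{13}
$$

On the other hand, let $m_n=|\partial_n(u_{S_1},w_{S_1})|$. Equations (2) and (12) give

$$
|\partial_{n+1}u_j-u_j^2\,\partial_nu_j|\le m_n,\qquad|\partial_{n+1}w_j|\le m_n\qquad(j\in S_1).
$$

By induction, $m_n=|\partial_nu_i|=M^{2n}$. This contradicts (13). So $S_1=\emptyset$.

*Step 2: matching the neurons.* Call a true neuron *matched* if its block contains a neuron of the competitor. Express $y-\tilde y=0$ through $u_S$ and the block representatives. By Proposition 1, the coefficient of each representative vanishes. Hence every true neuron with $c_k\ne0$ is matched.

If a true neuron $j$ is unmatched, its block is $\{j\}$, so the $j$th unit vector belongs to $E$. Its images under the three matrices of the union lie in $E$ and vanish on the competitor. They therefore vanish at every matched neuron. Thus no edge leads from an unmatched neuron to a matched one. Since the output sees the network, all true neurons are matched. This proves part 1.

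*Step 3: the coefficients.* If $\tilde N=N$, then $\tilde u=\Pi u$ for a signed permutation matrix $\Pi$. Signed permutations preserve the form of (2), so we may assume $\tilde u=u$.

Subtract the two equations (5). The components of $\dot u,u,u^3$ and the constant $1$ are linearly independent by Theorem 1. We obtain successively $\tilde D=D$, $\tilde A=A$, $\tilde C=C$ and $\tilde g=g$. Then (2) gives $\tilde w=w$, and (4) gives $\tilde c=c$ and $\tilde c_0=c_0$.

Finally, the existence of a counterexample with $\tilde N\le N$ is a semialgebraic condition on $I$, as in Step 4 of Appendix C. It can hold only on $\mathcal X$, hence only on a finite set. ∎

*Proof of Corollary 1.* Let $I\notin\mathcal X$, and use the notation of Appendix C for the true network alone. The solution is not an equilibrium, so $J\ne\emptyset$. By (11) and the invariance of $E$,

$$
\sum_{j\in J}\sigma_{kj}=(A\mathbf 1_J)_k=0\qquad(k\in S).
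$$

Strong connectivity forces $S=\emptyset$. Then $\zeta=0$, and (9) gives $g\in E$.

If $u_i=u_j$, the $i$th and $j$th entries agree in each of the vectors $C\mathbf 1,D\mathbf 1,g\in E$. So $(a_i,b_i,\epsilon_i)=(a_j,b_j,\epsilon_j)$, which means $i=j$. This proves part 1 for $I\notin\mathcal X$. As before, the exceptional currents form a semialgebraic set, which is therefore finite.

Part 2 follows from Theorem 2. After renumbering, the competitor's weights are $s_ks_j\sigma_{kj}$ with signs $s_k=\pm1$. They are nonnegative and the graph is connected, so all signs agree. Taking all signs negative gives the stated reflection.

For part 3 we use the dimension count of Sontag (2002). A network (1) with at most $N$ neurons, together with its output and initial state, is described by a vector $\vartheta$ of at most $r=N^2+5N+1$ parameters. Allowing weights of either sign, we may let $\vartheta$ range over an open set. Solutions exist for all $t\ge0$ by the first paragraph of Appendix E, and $f(\vartheta,t)=\tilde y(t)-y(t)$ is analytic.

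Suppose that $f(\vartheta,\cdot)\not\equiv0$ vanishes at $t_1,\dots,t_{r+1}$. Then there are integers $n_i\ge0$ with

$$
\partial_t^{n_i}f(\vartheta,t_i)=0\ne\partial_t^{n_i+1}f(\vartheta,t_i).
$$

For fixed $(n_i)$, these conditions define a manifold of dimension at most $r$. Its projection to the space $\mathbb R^{r+1}$ of sampling times has measure zero. There are only countably many choices of $(n_i)$ and of the size, so part 3 follows. ∎

## Appendix E. Proof of Theorem 3

Here $|\cdot|$ is the Euclidean norm. Choose $P=P^{\mathrm T}>0$ with $PD+D^{\mathrm T}P=-\mathrm{Id}$, and put $H=|u|^2/2+w^{\mathrm T}Pw$. Young's inequality gives

$$
\dot H\le-\tfrac13\sum u_k^4-\tfrac12|w|^2+K(1+|u|^2)\le-\beta_1H+\beta_2
$$

with positive constants $K,\beta_1,\beta_2$. So solutions exist and are bounded for $t\ge0$.

Exclude the finitely many currents given by Theorem 1 for $d=3$. Adjoin the filter states to (2). The limit set $\hat\omega$ of the extended trajectory is compact and invariant, and projects onto $\omega$. Along every extended trajectory,

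$$
(\tau_1p+1)(\tau_2p+1)z=\varphi:=\big(\dot Y,\;\tfrac d{dt}Y^3,\;Y,\;Y^3,\;1\big).
$$

The components of $\varphi$ are linearly independent polynomials of degree at most three in $(u,\dot u)$.

Start at a point of $\hat\omega$ over $\omega\setminus\Delta$. If $\lambda^{\mathrm T}z=0$ on $[0,1]$, then $\lambda^{\mathrm T}\varphi=0$ there, so $\lambda=0$ by Theorem 1. Hence $\int_0^1zz^{\mathrm T}dt>0$ at this point. By continuity, the original trajectory has infinitely many disjoint unit intervals on which this Gram matrix is at least $\alpha\,\mathrm{Id}$, for some $\alpha>0$. If $\omega\cap\Delta=\emptyset$, compactness gives such a bound on every sufficiently late unit interval. This is PE.

Now start at a point of $\hat\omega$ over $\Delta$. A potential is constant or two potentials coincide, so $\lambda^{\mathrm T}\varphi\equiv0$ for some $\lambda\ne0$. Then $\lambda^{\mathrm T}z$ solves the homogeneous filter equation and is bounded on the whole real line. It therefore vanishes identically. By continuity, the original regressor fails PE for every window length.

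It remains to prove convergence. Each row $e^{\mathrm T}$ of $\Theta-\Theta^*$ satisfies

$$
\dot e=-\Gamma zz^{\mathrm T}e+r(t),
$$

where $r$ decays exponentially. We use the standard argument of Anderson (1977). For the homogeneous equation,

$$
\tfrac d{dt}\,e^{\mathrm T}\Gamma^{-1}e=-2(z^{\mathrm T}e)^2.
$$

Since $z$ is bounded, $|e(s)-e(t)|^2\le K_1\int_t^{t+1}(z^{\mathrm T}e)^2$ for $s\in[t,t+1]$. On an interval where the Gram bound holds, it follows that

$$
\alpha|e(t)|^2\le\int_t^{t+1}\big(z(s)^{\mathrm T}e(t)\big)^2ds\le K_2\int_t^{t+1}\big(z(s)^{\mathrm T}e(s)\big)^2ds.
$$

Thus the transition matrix never increases the norm defined by $\Gamma^{-1}$, and contracts it by a fixed factor on each such interval.

If there are infinitely many disjoint intervals of this kind, the transition matrix tends to zero from every initial time. Variation of constants and dominated convergence then give $e(t)\to0$. Under PE the transition matrix decays exponentially, and so does $e$. ∎
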